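# How regularly can multipliers for super minimizers be chosen?

Claude

*Autonomous unpublished manuscript*

**Abstract** The necessary condition of Bao and Mordukhovich for super minimizers attaches a multiplier to every element of the dual unit ball. We determine when these multipliers can be chosen continuously. For a pointed closed convex ordering cone in an Asplund space, a continuous choice exists for all problems satisfying the usual closedness and qualification assumptions if and only if the dual cone has nonempty interior. The nonpointed cones are classified as well. The obstruction is a closed cone, arbitrarily close to a prescribed plane in a separable Banach space, whose nonzero limiting normals are determined by two coordinates with ratio in a Cantor set. For the Pareto order on Euclidean $\mathbb R^n$, $n\ge3$, continuity can force the supremum of the multiplier norms to be at least $\sqrt n-1$, although the bound $2$ is available pointwise. When the objective space is finite-dimensional, the original bound can always be kept by a choice of locally bounded variation in the open ball. In general this regularity cannot be raised to $W^{1,1}_{\rm loc}$.

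**Keywords** Variational analysis · Multiobjective optimization · Super minimizers · Limiting normal cone · Selections of multipliers

**Mathematics Subject Classification** 90C29 · 49J52 · 49J53 · 54C65

## 1 Introduction

Consider the multiobjective problem
$$\text{minimize } F(x)\ \text{ subject to } x\in\Omega\subset X, \tag{1.1}$$
where $F\colon X\rightrightarrows Z$ acts between Banach spaces and $Z$ is ordered by a closed convex cone $\Theta$, not necessarily pointed. Put
$$\Theta^+:=\{z^*\in Z^*\mid\langle z^*,\theta\rangle\ge0\text{ for all }\theta\in\Theta\}=-N(0;\Theta).$$
A pair $(\bar x,\bar z)\in\operatorname{gph}F$ with $\bar x\in\Omega$ is a *local $M$-super minimizer* if
$$\|z-\bar z\|\le M\operatorname{dist}(z-\bar z;-\Theta)\quad\text{for all } x\in\Omega\text{ near }\bar x\text{ and all } z\in F(x). \tag{1.2}$$
This is the super efficiency of Borwein and Zhuang [2], in the form given in [1, Lemma 3.2].

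Bao and Mordukhovich [1, Theorem 3.3] proved, under assumptions recalled in Sect. 2, that for every $v^*$ in the dual unit ball there is $z^*\in\Theta^+$ with $\|z^*\|\le M$ and
$$0\in D^*_NF(\bar x,\bar z)(z^*-v^*)+N(\bar x;\Omega). \tag{1.3}$$
They note as a drawback that (1.3) gives no rule for finding $z^*$ from $v^*$. In [1, Theorem 3.8] they replace the family (1.3) by a single inclusion under the *interiority assumption*
$$\operatorname{int}\Theta^+\ne\emptyset. \tag{1.4}$$
This assumption excludes all nonpointed cones, and also the natural orders of $c_0$, $c$, $\ell^p$ and $L^p[0,1]$ for $1<p<\infty$. We ask how far the drawback can be removed without it. A modest requirement on a rule $v^*\mapsto z^*$ is that it be continuous.

Convexity makes this possible. For super minimal points of convex sets [2], and for conditions on sets written with Clarke's normal cone (cf. [9, 15]), the task is to split $v^*$ between two closed convex cones whose sum is $Z^*$. A continuous splitting exists for every $\Theta$ by de Jeu and Messerschmidt [3, Theorem 1.3]; see also [10] for a refined selection theorem. These arguments need convex values and do not apply to (1.3). Further coderivative results for super minimizers appear in [7], but we know of no earlier study of the dependence of $z^*$ on $v^*$ in the nonconvex rule.

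Our main result, Theorem 4.3, lists the cones in an Asplund space for which a continuous rule always exists. *Among pointed cones they are exactly those satisfying* (1.4). This remains true if the bound $\|z^*\|\le M$ is abandoned and only weak\* continuity along segments is required.

The proof uses a closed cone whose normal directions form a totally disconnected set. Limiting subdifferentials homeomorphic to the Cantor set were constructed in Hilbert spaces by Henrion [8]. Our cone must in addition lie in a thin conic neighborhood of a plane. That makes its vertex super minimal, and hence forces its normals to be numerous enough to satisfy (1.3) for every $v^*$.

Section 2 collects the tools, and Sect. 3 contains the construction. Section 4 gives the classification and a lower bound of sharp order $\sqrt n$ for the Pareto order. In Sect. 5 we show that for $\dim Z<\infty$ a rule of locally bounded variation always exists with the original bound $M$, and that Sobolev regularity is in general unattainable.

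We write $\mathbb B^*$ for the closed unit ball of $Z^*$ and $L:=\Theta\cap(-\Theta)$. Products carry the sum norm, and $\mathcal H^m$ is Hausdorff measure. Cones other than ordering cones need not be convex.

## 2 Basic tools and multiplier mappings

We use the constructions of [12]. For a subset $S$ of a Banach space, $p\in S$ and $\varepsilon\ge0$, the set of *$\varepsilon$-normals* is
$$\widehat N_\varepsilon(p;S):=\Big\{p^*\ \Big|\ \limsup_{q\to p,\ q\in S}\frac{\langle p^*,q-p\rangle}{\|q-p\|}\le\varepsilon\Big\}.$$
If a curve in $S$ starts at $p$ with right derivative $h$, then
$$\langle p^*,h\rangle\le\varepsilon\|h\|\quad\text{for all }p^*\in\widehat N_\varepsilon(p;S). \tag{2.1}$$
The *limiting normal cone* $N(\bar p;S)$ consists of the weak\* limits of sequences $p_k^*\in\widehat N_{\varepsilon_k}(p_k;S)$ with $p_k\to\bar p$ and $\varepsilon_k\to0$. It is closed in finite dimensions. The *normal coderivative* is
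$$D_N^*F(\bar x,\bar z)(z^*):=\{x^*\mid(x^*,-z^*)\in N((\bar x,\bar z);\operatorname{gph}F)\}.$$

We call problem (1.1), together with a local $M$-super minimizer $(\bar x,\bar z)$, *qualified* if the following assumptions from [1, Theorem 3.3] hold:

- $X$ and $Z$ are Asplund, and $\operatorname{gph}F$ and $\Omega$ are locally closed around the reference points;
- $F$ is partially sequentially normally compact at $(\bar x,\bar z)$, or $\Omega$ is sequentially normally compact (SNC) at $\bar x$;
- the mixed coderivative satisfies $D_M^*F(\bar x,\bar z)(0)\cap(-N(\bar x;\Omega))=\{0\}$.

The last two conditions are automatic for Lipschitz-like $F$. We use them only through implication (2.3) below.

**Definition 2.1** (multiplier mappings) Consider the cone
$$\mathcal N:=\{w^*\in Z^*\mid 0\in D_N^*F(\bar x,\bar z)(-w^*)+N(\bar x;\Omega)\}.$$
A *multiplier mapping* is a mapping $\Lambda\colon\mathbb B^*\to\Theta^+$ with $v^*-\Lambda(v^*)\in\mathcal N$ for all $v^*\in\mathbb B^*$. It is *hemicontinuous* on a set if it is weak\* continuous on every segment in that set.

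No bound on $\Lambda$ is included in the definition.

Our examples come from closed cones $\Xi\subset Z$ for which the origin is *$M$-super minimal*, meaning that $\|z\|\le M\operatorname{dist}(z;-\Theta)$ on $\Xi$. Denote by $(P_\Xi)$ the problem with $X=\Omega=\mathbb R$, $F\equiv\Xi$ and $(\bar x,\bar z)=(0,0)$. It is qualified when $Z$ is Asplund, and $\mathcal N=N(0;\Xi)$. Minimizing the identity mapping over $\Xi$ gives the same cone $\mathcal N$, so the examples also apply to linear single-valued objectives.

For a qualified problem we translate $(\bar x,\bar z)$ to the origin. Let $G$ be the intersection of $\operatorname{gph}F\cap(\Omega\times Z)$ with a sufficiently small closed ball around the origin, and put $D:=\Theta^+\cap M\mathbb B^*$. Then $G$ is closed, and (1.2) together with the dual formula for the distance to a convex cone gives
$$\|z\|\le\psi(z):=\max_{z^*\in D}\langle z^*,z\rangle\quad\text{for all }(x,z)\in G. \tag{2.2}$$
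The intersection rule established in [1, (3.17)] yields
$$(0,w^*)\in N(0;G)\ \Longrightarrow\ w^*\in\mathcal N. \tag{2.3}$$

The next statement is [1, Theorem 3.3]. We recall a proof to show that the SNC assumption on $\Theta$ made there is not needed.

**Proposition 2.2** (existence of multipliers) *In a qualified problem, for each $v^*\in\mathbb B^*$ there is $z^*\in D$ with $v^*-z^*\in\mathcal N$.*

*Proof* By (2.2), the origin minimizes the convex Lipschitz function $\psi(z)-\langle v^*,z\rangle$ on $G$. The Fermat rule and the sum rule [12, Theorem 2.33] give $z^*\in\partial\psi(0)=D$ with $(0,v^*-z^*)\in N(0;G)$. Apply (2.3). □

## 3 A cone with totally disconnected normal directions

We first need a substitute for a smooth norm. Let $Y\neq\{0\}$ be a separable Banach space, and choose $e_1,e_2,\dots$ in its unit ball with dense linear span. Write $\partial_i$ for the two-sided derivative along $e_i$.

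Let $\mathcal S$ be the vector space of positively homogeneous functions $h\colon Y\to\mathbb R$ with the following property: $h$ and all its iterated derivatives $\partial_{i_1}\cdots\partial_{i_m}h$ exist on $Y\setminus\{0\}$ and are bounded and Lipschitz on each annulus $\{r\le\|y\|\le R\}$, $0<r<R$. By homogeneity, every $h\in\mathcal S$ is Lipschitz on $Y$. The following lemma uses the familiar device of infinite convolution; cf. [5].

**Lemma 3.1** (a countable family closed under differentiation) *There are $\nu\in\mathcal S$ with $\nu\ge\|\cdot\|$ and a countable $\mathbb Q$-vector space $\mathcal Q\subset\mathcal S$ containing $\nu$ such that $\nu\,\partial_ih\in\mathcal Q$ for all $h\in\mathcal Q$ and all $i$. Here $\nu\,\partial_ih$ is given the value $0$ at the origin.*

*Proof* Let $\tau_1,\tau_2,\dots$ be independent random variables with a common $C^\infty$ density supported in $[-1,1]$. Put
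$$b_0(y):=\min\{1,\max\{0,\|y\|-2\}\},\qquad b(y):=\mathbb E\,b_0\Big(y+\sum_{i\ge1}2^{-i}\tau_ie_i\Big).$$
Then $0\le b\le1$, with $b(y)=0$ for $\|y\|\le1$ and $b(y)=1$ for $\|y\|\ge4$. A derivative along $e_i$ can be transferred to the density of $\tau_i$. Hence each iterated derivative of $b$ is an integral of translates of $b_0$ against a finite signed measure, and so is bounded and Lipschitz on $Y$.

Define $\nu(y):=4\int_0^\infty b(y/\rho)\,d\rho$. This function is positively homogeneous and satisfies $\|y\|\le\nu(y)\le4\|y\|$. For $r<\|y\|<R$ we have
$$\nu(y)=r+4\int_{r/4}^Rb(y/\rho)\,d\rho,$$
so $\nu\in\mathcal S$. By the product rule, $h\mapsto\nu\,\partial_ih$ maps $\mathcal S$ into itself. Take for $\mathcal Q$ the smallest $\mathbb Q$-vector space containing $\nu$ and invariant under these countably many operations. □

**Theorem 3.2** (normals determined by two coordinates) *Let $Z$ be a separable Banach space, let $T\subset Z$ be a two-dimensional subspace with basis $u_1,u_2$, and let $\delta>0$. There are a closed cone $\Xi\subset Z$ and a Cantor set $\Gamma\subset\mathbb R$ of measure zero such that:*

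(i) *$T\subset\Xi\subset\{z\mid\operatorname{dist}(z;T)\le\delta\|z\|\}$;*

(ii) *every nonzero $w^*\in N(0;\Xi)$ satisfies $\langle w^*,u_1\rangle\ne0$ and $\langle w^*,u_2\rangle/\langle w^*,u_1\rangle\in\Gamma$;*

(iii) *two elements of $N(0;\Xi)$ that agree on $T$ are equal.*

*Consequently, every weak\* connected subset of $N(0;\Xi)\setminus\{0\}$ lies on a single ray.*

*Proof* If $Z=T$, take $\Xi=Z$. Otherwise choose a closed complement $Y$ of $T$, and write $z=su_1+tu_2+y$ as $(s,t,y)$. Functionals are written as $w^*=(\alpha,\beta,y^*)$.

*Step 1: the cone.* Take $\nu$ and $\mathcal Q=\{h_0,h_1,\dots\}$ from Lemma 3.1, with $h_0=0$. Choose positive numbers $c_k$ with
$$c_0=1,\qquad c_{k+1}\le c_k/4,\qquad\sum_kc_k\operatorname{Lip}(h_k)\le1.$$
For $K>1$ define
$$\Xi:=\Big\{(s,t,y)\ \Big|\ K\nu(y)\le|s|+\sum_{k\ge0}c_k\,|t+h_k(y)|\Big\}. \tag{3.1}$$
Both sides of the inequality are positively homogeneous and Lipschitz. Thus $\Xi$ is a closed cone, and $T\setminus\{0\}\subset\operatorname{int}\Xi$. On $\Xi$ we have $(K-1)\|y\|\le|s|+\frac43|t|$, which gives (i) for large $K$.

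For a sign sequence $\sigma=(\sigma_k)_{k\ge0}$ put $\gamma(\sigma):=\sum_kc_k\sigma_k$. Since $\sum_{j>k}c_j\le c_k/3$, the mapping $\gamma$ is injective. Its range $\Gamma$ is a symmetric Cantor set. It has measure zero, being covered for every $k$ by $2^{k+1}$ intervals of length at most $4^{-k}$.

*Step 2: $\varepsilon$-normals.* At a point where the inequality in (3.1) is strict, $\varepsilon$-normals have norm at most $\varepsilon$. At the origin they have norm $O(\varepsilon)$. Indeed, $\Xi$ contains $\pm u_1+h$ for all $h$ in a fixed ball around $0$, and we can add the two corresponding inequalities (2.1).

Every other point $(s,t,y)\in\Xi$ gives equality in (3.1) and has $y\ne0$. Choose signs $\omega$ and $\sigma_k$ such that
$$\omega s\ge0,\qquad\sigma_k\,(t+h_k(y))\ge0\quad(k\ge0), \tag{3.2}$$
and set
$$f(t',y'):=K\nu(y')-\sum_kc_k\sigma_k\,(t'+h_k(y')).$$
Then $\omega s=f(t,y)$, and $\Xi$ contains all points with $\omega s'\ge f(t',y')$. The series can be differentiated termwise along $e_i$ by dominated convergence. Hence there are curves in $\Xi$ starting at $(s,t,y)$ with right derivatives
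$$(\omega,0,0),\qquad\pm(-\omega\gamma(\sigma),1,0),\qquad\pm(\omega\,\partial_if(t,y),0,e_i).$$
The norms of these vectors are bounded by a constant $A$ independent of the point and of $i$. If $(\alpha,\beta,y^*)$ is an $\varepsilon$-normal at $(s,t,y)$ and $\lambda:=-\omega\alpha$, then (2.1) gives
$$\begin{gathered}\lambda\ge-A\varepsilon,\qquad|\beta+\lambda\gamma(\sigma)|\le A\varepsilon,\\ \Big|\langle y^*,e_i\rangle-\lambda\Big(K\partial_i\nu(y)-\sum_kc_k\sigma_k\partial_ih_k(y)\Big)\Big|\le A\varepsilon.\end{gathered} \tag{3.3}$$

*Step 3: limiting normals.* Let $w^*=(\alpha,\beta,y^*)\in N(0;\Xi)$ be nonzero. By Step 2, it is a weak\* limit of $\varepsilon_m$-normals at points $(s_m,t_m,y_m)$ with $y_m\ne0$ and equality in (3.1). In particular, $|t_m|\le K\nu(y_m)$.

Pass to a diagonal subsequence along which each sign in (3.2) is eventually constant, with limiting values $\omega,\sigma_k$, and along which
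$$\frac{t_m}{\nu(y_m)}\to\tau,\qquad\frac{h(y_m)}{\nu(y_m)}\to\ell(h)\quad\text{for every }h\in\mathcal Q.$$
The function $\ell\colon\mathcal Q\to\mathbb R$ is $\mathbb Q$-linear, $\ell(\nu)=1$, and
$$\sigma_k\,(\tau+\ell(h_k))\ge0\quad\text{for all }k. \tag{3.4}$$
Moreover, $\partial_ih(y_m)\to\ell(\nu\,\partial_ih)$ for $h\in\mathcal Q$. Passing to the limit in (3.3), again by dominated convergence, we find $\lambda\ge0$ such that
$$\begin{gathered}\alpha=-\omega\lambda,\qquad\beta=-\lambda\gamma(\sigma),\\ \langle y^*,e_i\rangle=\lambda\Big(K\ell(\nu\,\partial_i\nu)-\sum_kc_k\sigma_k\,\ell(\nu\,\partial_ih_k)\Big).\end{gathered} \tag{3.5}$$
The $e_i$ have dense span and $w^*\ne0$, so $\lambda>0$. This proves (ii).

*Step 4: the signs determine $\ell$.* Suppose that two pairs $(\tau,\ell)$ and $(\tau',\ell')$ from Step 3 satisfy (3.4) with the same $\sigma$. If $\ell(h)<\ell'(h)$ for some $h\in\mathcal Q$, choose a rational $\rho$ strictly between these numbers. For each integer $j$, the function $j(h-\rho\nu)$ is one of the $h_k$. For large $j$ it satisfies
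$$\tau+\ell(h_k)<0<\tau'+\ell'(h_k),$$
contrary to (3.4). By symmetry, $\ell=\ell'$.

The pair $(\alpha,\beta)$ in (3.5) determines $\lambda=|\alpha|$ and $\gamma(\sigma)$. It therefore determines $\sigma$, then $\ell$, and finally $y^*$. Together with (ii), this proves (iii).

On a weak\* connected set of nonzero normals, both $\operatorname{sign}\alpha$ and $\beta/\alpha$ are constant by (ii). The last assertion now follows from (iii). □

**Lemma 3.3** (super minimality near a plane) *Let $T$ be a two-dimensional subspace of a Banach space $Z$ with $T\cap\Theta=\{0\}$, and put*
$$\kappa:=\min\{\operatorname{dist}(z;-\Theta)\mid z\in T,\ \|z\|=1\}>0.$$
*If $M>1/\kappa$ and $\delta$ is small enough, then the origin is $M$-super minimal for every cone satisfying Theorem 3.2(i).*

*Proof* Comparing $z\in\Xi$ with a nearest point of $T$ gives $\operatorname{dist}(z;-\Theta)\ge(\kappa(1-\delta)-\delta)\|z\|$. □

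**Remark 3.4** (the normals are space-filling) Let $Z$ be separable and Asplund, let $Y$ be a closed complement of $T$, and let $\delta$ be small. Lemma 3.3 and Proposition 2.2 with $\Theta=Y$ show that restriction maps $N(0;\Xi)$ *onto* $Y^*$. Restriction to the plane $T$ is nevertheless injective on $N(0;\Xi)$.

## 4 Continuous multiplier mappings

Note first that $a^*+\mathbb B^*\subset\Theta^+$ is equivalent to
$$\langle a^*,\theta\rangle\ge\|\theta\|\quad\text{for all }\theta\in\Theta. \tag{4.1}$$
Thus (1.4) holds exactly when some $a^*$ satisfies (4.1). For the cones of Sect. 3, a hemicontinuous multiplier mapping produces such a functional.

**Lemma 4.1** (rigidity of continuous multipliers) *Let $Z_0$ be a closed separable subspace of $Z$ such that $\Theta_0:=\Theta\cap Z_0$ contains two linearly independent vectors. Let $\Xi\subset Z_0$ be given by Theorem 3.2 applied in $Z_0$. If $(P_\Xi)$, considered in $Z$, has a hemicontinuous multiplier mapping $\Lambda$, then there is $a^*\in Z_0^*$ with*
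$$\langle a^*,\theta\rangle\ge\|\theta\|\ \text{ on }\Theta_0,\qquad\|a^*\|\le1+\sup_{\mathbb B^*}\|\Lambda\|.$$
*The supremum is allowed to be infinite.*

*Proof* Put $w(v^*):=(\Lambda(v^*)-v^*)|_{Z_0}$. Restriction to $Z_0$ preserves $\varepsilon$-normals to $\Xi$ and weak\* limits. Hence $-w(v^*)$ is a limiting normal to $\Xi$ at $0$ in $Z_0$. Since $\Lambda(v^*)\in\Theta^+$, we have
$$-\langle v^*,\theta\rangle\le\langle w(v^*),\theta\rangle\quad\text{for all }\theta\in\Theta_0. \tag{4.2}$$

For $\theta\in\Theta_0\setminus\{0\}$, consider the nonempty open convex set
$$W_\theta:=\{v^*\in\operatorname{int}\mathbb B^*\mid\langle v^*,\theta\rangle<0\}.$$
Two such sets meet unless the corresponding vectors are negative multiples of each other. In that case both meet a third one, by the assumption on $\Theta_0$. Their union $W$ is therefore polygonally connected.

By (4.2), $w$ does not vanish on $W$. Theorem 3.2 gives a unit functional $w_0^*\in Z_0^*$ such that
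$$w(v^*)=\lambda(v^*)w_0^*\quad\text{with }\lambda(v^*)>0\quad\text{for }v^*\in W.$$
Using (4.2) on $W_\theta$, we get $\langle w_0^*,\theta\rangle>0$ for every $\theta\in\Theta_0\setminus\{0\}$.

Let $B:=\{\theta\in\Theta_0\mid\langle w_0^*,\theta\rangle=1\}$. On $B$ we have $-\langle v^*,\theta\rangle\le\lambda(v^*)$ if $v^*\in W$, and $-\langle v^*,\theta\rangle\le0$ if $v^*\in\operatorname{int}\mathbb B^*\setminus W$. By the uniform boundedness principle, $R:=\sup_B\|\theta\|$ is finite. The same inequalities give $R\le\sup_W\lambda\le1+\sup\|\Lambda\|$. Take $a^*:=Rw_0^*$. □

In the opposite direction, a Lipschitz choice exists whenever super minimality is certified by two functionals.

**Lemma 4.2** (two certifying functionals) *Suppose that, in a qualified problem, there are $a_0^*,a_1^*\in\Theta^+$ with*
$$\|z\|\le\max\{\langle a_0^*,z\rangle,\langle a_1^*,z\rangle\}\quad\text{for all }(x,z)\in G.$$
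*Then there is a Lipschitz multiplier mapping.*

*Proof* It suffices to construct a Lipschitz choice $\Lambda_0$ on some ball $\rho\mathbb B^*$, since we can then take $\Lambda(v^*):=\Lambda_0(\rho v^*)/\rho$.

Put $d^*:=a_1^*-a_0^*$, $a_\lambda^*:=a_0^*+\lambda d^*$ and $G_+:=\{(x,z)\in G\mid\langle d^*,z\rangle>0\}$. For $v^*\in\mathbb B^*$ define
$$q(v^*):=\limsup_{G_+\ni(x,z)\to0}\frac{\langle v^*-a_0^*,z\rangle}{\langle d^*,z\rangle},$$
with $q\equiv-\infty$ if $0\notin\operatorname{cl}G_+$. Each quotient is affine in $v^*$. It is at most $1$ on $\mathbb B^*$, because $\|z\|\le\langle a_1^*,z\rangle$ on $G_+$.

*Case 1: $q(0)\le0$.* Then $q(v^*)\le\|v^*\|$. Fix $\lambda\in(0,1]$ with $\lambda\|d^*\|\le1/2$, and let $\|v^*\|\le\lambda/2$. Since $q(v^*)<\lambda$, we have $\langle v^*-a_\lambda^*,z\rangle\le0$ on $G_+$ near the origin. On $G\setminus G_+$ we have $\|z\|\le\langle a_0^*,z\rangle$, so
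$$\langle v^*-a_\lambda^*,z\rangle\le\big(\tfrac12-1+\tfrac12\big)\|z\|=0.$$
Thus $(0,v^*-a_\lambda^*)\in N(0;G)$, and $\Lambda_0\equiv a_\lambda^*$ works by (2.3).

*Case 2: $q(0)>0$.* Now $2q(0)-1\le q\le1$ on $\mathbb B^*$, and $q$ is convex. Hence $q$ is Lipschitz with values in $(0,1]$ on some ball $\rho\mathbb B^*$. On that ball put $\Lambda_0(v^*):=a^*_{q(v^*)}\in\Theta^+$.

Fix $v^*$ and let $w^*:=v^*-\Lambda_0(v^*)$. The upper limit of $\langle w^*,z\rangle/\langle d^*,z\rangle$ along $G_+$ at the origin is $0$. Choose $p_k=(x_k,z_k)\to0$ in $G_+$ realizing it, and put $r_k:=\langle d^*,z_k\rangle/(2\|d^*\|)$. The closed sets
$$G_k:=\{p\in G\mid\|p-p_k\|\le r_k\}$$
shrink to the origin, and $0<\langle d^*,z\rangle\le3\|d^*\|r_k$ on $G_k$. Therefore
$$\sup_{(x,z)\in G_k}\langle w^*,z-z_k\rangle\le\varepsilon_kr_k$$
for some positive $\varepsilon_k\to0$. Ekeland's principle on $G_k$ gives $p_k'\in G$ with $\|p_k'-p_k\|\le r_k/2$ and $(0,w^*)\in\widehat N_{2\varepsilon_k}(p_k';G)$. Hence $(0,w^*)\in N(0;G)$, and (2.3) applies. □

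**Theorem 4.3** (cones admitting a continuous multiplier rule) *Let $\Theta$ be a closed convex cone in an Asplund space $Z$. The following are equivalent:*

(i) *Every qualified problem with ordering cone $\Theta$ has a Lipschitz multiplier mapping.*

(ii) *For every closed cone $\Xi\subset Z$ with super minimal origin, $(P_\Xi)$ has a hemicontinuous multiplier mapping.*

(iii) *At least one of the following holds:* (a) *$\operatorname{int}\Theta^+\ne\emptyset$;* (b) *$\Theta$ is a line;* (c) *every two-dimensional subspace of $Z$ contains a nonzero element of $\Theta$.*

*Condition* (c) *forces $\operatorname{codim}L\le2$. For pointed $\Theta$, conditions* (i)–(iii) *are equivalent to* (1.4).

*Proof* If $\operatorname{codim}L\ge3$, take a three-dimensional subspace $E$ with $E\cap L=\{0\}$. The closed convex cone $E\cap\Theta$ is pointed, so some plane in $E$ meets it only at $0$. Thus (c) forces $\operatorname{codim}L\le2$. For a pointed cone, (b) is impossible, while (c) implies $\dim Z\le2$ and hence (a). It remains to prove the equivalences, of which (i)⇒(ii) is immediate.

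(ii)⇒(iii). Suppose that (a), (b) and (c) all fail. Choose a two-dimensional subspace $T$ with $T\cap\Theta=\{0\}$. Since no functional satisfies (4.1), the separation theorem shows that $0$ lies in the closed convex hull of the unit vectors of $\Theta$. It then lies in the closed convex hull of a countable set $C$ of such vectors. The cone $\Theta$ is not $\{0\}$, a ray or a line, so it contains two linearly independent vectors.

Let $Z_0$ be the closed span of these two vectors, $C$ and $T$. Theorem 3.2 and Lemma 3.3 give a closed cone $\Xi\subset Z_0$ whose origin is super minimal with respect to $\Theta$. By (ii) and Lemma 4.1, some $a^*\in Z_0^*$ is at least $1$ on $C$. This contradicts the choice of $C$.

(iii)⇒(i). In case (a), choose $a^*\neq0$ satisfying (4.1). Proposition 2.2 and scaling give $z^*\in\Theta^+$ with $\|z^*\|\le M\|a^*\|$ and $-a^*-z^*\in\mathcal N$. Then
$$\Lambda(v^*):=v^*+a^*+z^* \tag{4.3}$$
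is a multiplier mapping.

In case (b), write $\Theta=\mathbb R\theta$, so that $\Theta^+=\theta^\perp$. Proposition 2.2 and scaling give $w_\pm^*\in\mathcal N$ with $\langle w_\pm^*,\theta\rangle=\pm1$. Take
$$\Lambda(v^*):=v^*-\max\{\langle v^*,\theta\rangle,0\}\,w_+^*-\max\{-\langle v^*,\theta\rangle,0\}\,w_-^*.$$

In case (c), the cone $\Theta^+$ lies in $L^\perp$, which has dimension at most two. It is not a plane, since otherwise $\Theta$ would be a subspace of codimension two, contrary to (c). So $\Theta^+$ is $\{0\}$, a ray, a line, a pointed sector or a half-plane. In each case there are $b_0^*,b_1^*\in\Theta^+$ with
$$D\subset\operatorname{co}\{0,b_0^*,b_1^*\}+\tfrac12\mathbb B^*.$$
For a half-plane, take a large triangle whose angle at $0$ is close to $\pi$. By (2.2),
$$\|z\|\le2\max\{0,\langle b_0^*,z\rangle,\langle b_1^*,z\rangle\}\quad\text{on }G.$$
The entry $0$ can be omitted, because the maximum is positive whenever $z\ne0$. Lemma 4.2 completes the proof. □

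Every closed convex cone in dimension at most three satisfies (iii). Failure first occurs in $\mathbb R^4$, for instance for $\Theta=\{0\}^2\times\mathbb R^2$.

Even under (1.4), continuity can be incompatible with the bound $\|z^*\|\le M$.

**Corollary 4.4** (the cost of continuity for the Pareto order) *Let $Z=\mathbb R^n$ be Euclidean, $n\ge3$, and $\Theta=\mathbb R^n_+$.*

(i) *Every qualified problem has an affine multiplier mapping with $\sup\|\Lambda\|\le1+(M+1)\sqrt n$.*

(ii) *There is a closed cone $\Xi$ with $2$-super minimal origin such that every hemicontinuous multiplier mapping for $(P_\Xi)$ satisfies $\sup\|\Lambda\|\ge\sqrt n-1$.*

*Proof* For (i), use (4.3) with $a^*=(1,\dots,1)$. For (ii), take
$$T:=\{z\mid z_1+z_2+z_3=0,\ z_i=0\text{ for }i>3\}.$$
A vector $z\in T$ has at most two positive coordinates. Hence $\|z^-\|\le\|z^-\|_1=\|z^+\|_1\le\sqrt2\,\|z^+\|$, and
$$\|z\|\le\sqrt3\,\|z^+\|=\sqrt3\operatorname{dist}(z;-\Theta).$$
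Theorem 3.2 and Lemma 3.3 give $\Xi$ with $M=2$. All coordinates of the functional in Lemma 4.1 are at least $1$, so $\sqrt n\le1+\sup\|\Lambda\|$. □

**Example 4.5** (failure on every open set in classical spaces) Let $Z$ be $c_0$, $c$, $\ell^p$ or $L^p[0,1]$, with $1<p<\infty$ and the natural order. Choose a plane $T$ with $T\cap\Theta=\{0\}$, and take $\Xi$ from Theorem 3.2 and Lemma 3.3. Then no multiplier mapping for $(P_\Xi)$ is hemicontinuous on any nonempty open subset of $\mathbb B^*$.

Indeed, $\Theta^+$ is nowhere dense, so such a subset would contain an open ball $U$ disjoint from $\Theta^+$. Let $v_0^*$ be its center. On $U$ the normal $v^*-\Lambda(v^*)$ is nonzero and thus lies on one ray $\mathbb R_+w_0^*$. For every small $u^*$ we get $v_0^*-u^*\ge\lambda w_0^*$ with some $\lambda>0$, whence $u^*\le|v_0^*|+\lambda|w_0^*|$. So $|v_0^*|+|w_0^*|$ is an order unit of $Z^*$. This is impossible in $\ell^q$ or $L^q[0,1]$ with $1\le q<\infty$.

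The positive cone of $c$ has nonempty interior and is therefore SNC. In that space the example satisfies every assumption of [1, Theorem 3.3].

**Remark 4.6** (subdifferential conditions) For $(P_\Xi)$, the subdifferential condition of [1, Theorem 4.8] replaces $N(0;\Xi)$ by $N(0;\Xi+\Theta)$. For $\xi\in\Xi$ and $\theta\in\Theta$, an $\varepsilon$-normal to $\Xi+\Theta$ at $\xi+\theta$ is an $\varepsilon$-normal to $\Xi$ at $\xi$. Super minimality gives $\|\xi\|\le M\|\xi+\theta\|$. Hence $N(0;\Xi+\Theta)\subset N(0;\Xi)$, and our negative results apply to that condition too.

## 5 Multiplier mappings of bounded variation

We now show what regularity survives for arbitrary cones when $\dim Z<\infty$. The multipliers will be obtained from the subgradients of a single convex function. The argument combines Moreau regularization with the standard semiconcavity of value functions.

We use three classical facts about a finite convex function $V$ on an open convex subset of $\mathbb R^m$ and an arbitrary selection $S$ of $\partial V$:

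- $S$ has locally bounded variation [4, Sect. 6.3].
- $S$ is differentiable almost everywhere [11].
- $S$ is continuous wherever $V$ is differentiable, and the remaining set has $\sigma$-finite $\mathcal H^{m-1}$ measure [14].

We also use Eilenberg's inequality [6, 2.10.25]: for a linear mapping $\pi\colon\mathbb R^m\to\mathbb R^j$ and any $A\subset\mathbb R^m$,
$$\int^*\mathcal H^k(A\cap\pi^{-1}(u))\,du\le\text{const}\cdot\mathcal H^{k+j}(A). \tag{5.1}$$

**Theorem 5.1** (regular multipliers with the original bound) *Consider a qualified problem with $\dim Z=n<\infty$ and an arbitrary closed convex ordering cone. There is a multiplier mapping with $\|\Lambda(v^*)\|\le M$ for all $v^*\in\mathbb B^*$ whose restriction to $\operatorname{int}\mathbb B^*$*

(i) *has locally bounded variation;*

(ii) *is differentiable almost everywhere;*

(iii) *is continuous outside a set of $\sigma$-finite $\mathcal H^{n-1}$ measure.*

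*Given a $\sigma$-finite Borel measure $\mu$ on $\operatorname{int}\mathbb B^*$, one can also require $\Lambda$ to be continuous at $\mu$-almost every point.*

*Proof* Identify $Z$ and $Z^*$ with $\mathbb R^n$, and let $|\cdot|$ be an auxiliary Euclidean norm. The function
$$g(z):=\max_{z^*\in D}\big\{\langle z^*,z\rangle-\tfrac12|z^*|^2\big\}$$
is convex and $C^1$, and $\nabla g$ is the Euclidean projection onto $D$. In particular, $\nabla g$ is $1$-Lipschitz for $|\cdot|$. Also $\psi-c\le g\le\psi$ for some constant $c$.

*Step 1: a convex potential.* For $r>0$ and $(u,v^*)\in O:=\mathbb R^n\times\operatorname{int}\mathbb B^*$, put
$$J_r(x,z;u,v^*):=g\Big(\frac zr-u\Big)-\Big\langle v^*,\frac zr\Big\rangle+\frac{\|x\|}{\sqrt r},$$
$$V_r(u,v^*):=\tfrac12|u|^2-\inf_{(x,z)\in G}J_r(x,z;u,v^*).$$
For fixed $(x,z)$, the function $\frac12|u|^2-J_r$ is convex in $(u,v^*)$. Hence $V_r$ is convex. We have $J_r(0,0;u,v^*)\le M\|u\|$, while (2.2) gives
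$$J_r(x,z;u,v^*)\ge(1-\|v^*\|)\frac{\|z\|}r+\frac{\|x\|}{\sqrt r}-M\|u\|-c\quad\text{on }G. \tag{5.2}$$
Thus the $V_r$ are locally bounded on $O$, uniformly in $r$. By [13, Theorem 10.9], there is a sequence $r_k\downarrow0$ along which $V_{r_k}$ converges on $O$ to a finite convex function $V$.

*Step 2: subgradients giving multipliers.* Fix $(u,v^*)\in O$. Ekeland's principle gives $p_k=(x_k,z_k)\in G$ such that $J_{r_k}(p_k)\le\inf_GJ_{r_k}+r_k$ and $p_k$ minimizes $J_{r_k}+\|\cdot-p_k\|$ on $G$. By (5.2), the sequences $z_k/r_k$ and $x_k/\sqrt{r_k}$ are bounded. In particular, $p_k\to0$.

Put $z_k^*:=\nabla g(z_k/r_k-u)\in D$. Multiplying the minimality inequality by $r_k$ and expanding $g$ to first order, we obtain
$$(0,v^*-z_k^*)\in\widehat N_{\sqrt{r_k}+r_k}(p_k;G).$$
Convexity of $\frac12|u|^2-J_{r_k}(p_k;u,v^*)$ gives, for all $(\tilde u,\tilde v^*)\in O$,
$$V_{r_k}(\tilde u,\tilde v^*)\ge V_{r_k}(u,v^*)-r_k+\langle u+z_k^*,\tilde u-u\rangle+\langle\tilde v^*-v^*,z_k/r_k\rangle.$$
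Take a cluster point $(z^*,\zeta)$ of $(z_k^*,z_k/r_k)$. Using (2.3), we conclude that
$$z^*\in D,\qquad v^*-z^*\in\mathcal N,\qquad(u+z^*,\zeta)\in\partial V(u,v^*). \tag{5.3}$$
Choosing one such pair for each $(u,v^*)$ defines a selection $S$ of $\partial V$. Write its first component as $u+\Lambda_u(v^*)$. For every $u$, the mapping $\Lambda_u$ supplies multipliers in $D$ on $\operatorname{int}\mathbb B^*$.

*Step 3: the choice of $u$.* We claim that almost every $u$ works.

For (i), mollify $S$ on a relatively compact product of open sets in $O$. The mollifications converge in $L^1$ and their gradients are bounded in $L^1$. Along a subsequence they converge in $L^1$ on almost every slice $u=\text{const}$. Fatou's lemma and lower semicontinuity of the variation show that almost every slice of $S$ has finite variation there. Countably many such products exhaust $O$.

Assertion (ii) follows for almost every $u$ from Fubini's theorem. Assertion (iii) follows from (5.1), with $j=n$ and $k=n-1$, applied to countably many sets of finite $\mathcal H^{2n-1}$ measure covering the discontinuities of $S$.

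Finally, for each $v^*$ the convex function $V(\cdot,v^*)$ is differentiable at almost every $u$. By Fubini's theorem, for almost every $u$ this holds for $\mu$-almost every $v^*$. At such a point, (5.3) and continuity of $V$ show that every cluster value of $u+\Lambda_u(\tilde v^*)$ as $\tilde v^*\to v^*$ equals $\nabla_uV(u,v^*)$. Since $\Lambda_u$ is bounded, it is continuous at $v^*$.

Fix $u$ with all these properties, and extend $\Lambda_u$ to the unit sphere by Proposition 2.2. □

By the last assertion, continuity can be arranged at any prescribed countable set of points in the open ball. The next result shows that the discontinuities can nevertheless be neither removed nor confined to a set of locally finite $\mathcal H^{n-1}$ measure.

**Theorem 5.2** (sharpness of the regularity) *Let $Z=\mathbb R^n$.*

(i) *Suppose that $\dim L\ge2$ and that some two-dimensional subspace meets $\Theta$ only at $0$. Then there is a closed cone $\Xi$ with super minimal origin having the following property. For every multiplier mapping $\Lambda$ of $(P_\Xi)$ and every open ball $U\subset\mathbb B^*$, we have $\Lambda\notin W^{1,1}(U)$, and the discontinuities of $\Lambda$ in $U$ have infinite $\mathcal H^{n-1}$ measure.*

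(ii) *For the Pareto order and the cone $\Xi$ of Corollary 4.4(ii), every multiplier mapping in $W^{1,1}_{\rm loc}(\operatorname{int}\mathbb B^*)$ satisfies $\sup\|\Lambda\|\ge\sqrt n-1$. For $n\ge10$, none of them obeys the bound $M=2$.*

*Proof* A $W^{1,1}_{\rm loc}$ mapping agrees almost everywhere with a continuous one on almost every line of a given direction [4, Sect. 4.9]. Since $\Theta^+$ and $N(0;\Xi)$ are closed, this continuous representative of a multiplier mapping again supplies multipliers along the line.

For (i), take $\Xi$ from Theorem 3.2 and Lemma 3.3. As $\Theta^+\subset L^\perp$, the normal $v^*-\Lambda(v^*)$ agrees with $v^*$ on $L$. Fix $h^*$ with $h^*|_L\ne0$. For almost every line $v^*+\mathbb Rh^*$, the restrictions $v^*|_L$ and $h^*|_L$ are linearly independent. On each nondegenerate segment of such a line in $\mathbb B^*$, the normals are therefore nonzero and do not lie on one ray. By Theorem 3.2, no choice of multipliers is continuous on that segment.

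This excludes $\Lambda\in W^{1,1}(U)$. It also shows that almost every line of direction $h^*$ meeting $U$ contains infinitely many discontinuities of $\Lambda$ in $U$. Apply (5.1) with $j=n-1$ and $k=0$.

For (ii), use the notation from the proof of Lemma 4.1 with $Z_0=Z$. The open set $W=\operatorname{int}\mathbb B^*\setminus\Theta^+$ is connected. By the first paragraph and Theorem 3.2, $w/\|w\|$ is essentially constant on almost every coordinate segment in $W$. Its distributional gradient therefore vanishes, and it equals a fixed unit vector $w_0^*$ almost everywhere on $W$. Taking the essential supremum over $W_\theta$ in (4.2) gives
$$\|\theta\|\le(1+\sup\|\Lambda\|)\,\langle w_0^*,\theta\rangle\quad\text{for all }\theta\in\mathbb R^n_+\setminus\{0\}.$$
Applying this to the coordinate vectors yields $\sqrt n\le1+\sup\|\Lambda\|$. □
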